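\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\xcal}{\mathcal{X}}
\newcommand{\ycal}{\mathcal{Y}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\inn}[1]{\langle#1\rangle}

\title{Exact Step Size Conditions for Almost Sure Convergence\\ of Unregularized Online Learning Algorithms}
\author{Claude}
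\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how slowly the step sizes of unregularized online gradient descent in a reproducing kernel Hilbert space may decay if the generalization error of the last iterate is to converge almost surely. Consider smooth convex losses and suppose that the error has a minimizer. Then the conditions $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^p<\infty$ guarantee convergence if and only if $p\le2+\sqrt2$. A nonincreasing sequence guarantees convergence if and only if $\sum_t\eta_t=\infty$ and $\eta_t=O(t^{-1/4})$. If no minimizer is assumed, the thresholds become $p\le2$ and $\eta_t=O(t^{-1/3})$. We obtain all four thresholds, endpoints included, for every H\"older exponent of the derivative of the loss. Beyond them the error can be unbounded with probability one, although the data are bounded and the expected excess error tends to zero. The proofs show that single large updates are the only obstruction to convergence, and determine how often the algorithm can produce them.
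\end{abstract}

\section{Introduction}
Online gradient descent learns from a stream of examples by taking one gradient step for each of them. It is normally run once, and its current iterate is used for prediction. The natural guarantee for such a run is almost sure convergence, and the natural question is which step sizes provide it.

Let $z_t=(x_t,y_t)$, $t\ge1$, be drawn independently from a probability measure $\rho$ on $\xcal\times\ycal\subset\rbb^d\times\rbb$. Let $H_K$ be the reproducing kernel Hilbert space (RKHS) of a Mercer kernel $K$ on $\xcal$, with norm $\|\cdot\|$, and write $K_x=K(x,\cdot)$. Given a loss $\phi:\ycal\times\rbb\to\rbb_+$ and deterministic step sizes $\eta_t>0$, the algorithm is
\begin{equation}\label{ogd}
f_1=0,\qquad f_{t+1}=f_t-\eta_tG_t,\qquad G_t=\phi'(y_t,f_t(x_t))K_{x_t},
\end{equation}
where $\phi'$ is the derivative in the second variable. Its aim is to minimize the generalization error $\ecal(f)=\int\phi(y,f(x))\,d\rho$.

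Lei, Shi and Guo \cite{LSG} studied \eqref{ogd} for convex losses with an $\alpha$-H\"older derivative, without projections and without bounds on the gradients. Assuming that $\ecal$ has a minimizer in $H_K$, they proved almost sure convergence of $\ecal(f_t)$ to the minimum when $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^{1+\alpha}<\infty$. For convergence in expectation they needed much less, and their only necessary condition was $\sum_t\eta_t=\infty$. This leaves three questions. What is the right summability exponent? Does almost sure convergence really require more than convergence in expectation when the data are bounded? What changes if there is no minimizer?

We answer these questions with necessary and sufficient conditions. One might expect every polynomially decaying, nonsummable sequence to work for bounded data, as it does for strongly convex problems. This is false. The iterates can drift in directions which hardly affect $\ecal$, and so build up large residuals on rare examples. When such an example arrives, one update can ruin the predictor. Thus the algorithm generates heavy-tailed gradients by itself. The weight of these tails depends on the step sizes, and this feedback leads to a quadratic equation for the critical exponent. For smooth losses its relevant root is $2+\sqrt2$.

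Section \ref{sec:main} states the results, Section \ref{sec:disc} compares them with earlier work, and Section \ref{sec:proofs} contains the proofs.

\section{Main Results}\label{sec:main}
Fix $\alpha\in(0,1]$.
\begin{assumption}\label{ass}
The set $\xcal$ is compact and $K$ is continuous. The loss $\phi\ge0$ is measurable, is convex and differentiable in its second variable, and satisfies $\sup_y\phi(y,0)<\infty$. For some $L>0$,
\[
|\phi'(y,a)-\phi'(y,\tilde a)|\le L|a-\tilde a|^\alpha\qquad\text{for all }y\in\ycal,\ a,\tilde a\in\rbb .
\]
\end{assumption}
For bounded labels, the least squares, Huber, logistic and squared hinge losses satisfy this with $\alpha=1$. The losses $(1-ya)_+^{1+\alpha}$ and $|y-a|^{1+\alpha}$ satisfy it with exponent $\alpha$. Put
\[
\rcal(f)=\ecal(f)-\inf_{g\in H_K}\ecal(g),\qquad \hat A_t=\rcal(f_t).
\]
Let $\pcal_\alpha$ be the class of all problems $(K,\phi,\rho)$ satisfying Assumption \ref{ass}. Let $\pcal_\alpha^*$ be the subclass in which $\ecal$ has a minimizer $f_H\in H_K$. A step size sequence is \emph{admissible} for a class if $\hat A_t\to0$ almost surely for every problem in that class. For $p>1$ we consider the condition
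\begin{equation}\label{RM}
\sum_{t=1}^\infty\eta_t=\infty\qquad\text{and}\qquad\sum_{t=1}^\infty\eta_t^p<\infty .
\end{equation}

\subsection{Almost sure convergence with a minimizer}
The first theorem gives the optimal summability exponent. Let
\begin{equation}\label{palpha}
p_\alpha=\frac{3\alpha+1+\sqrt{\alpha^2+6\alpha+1}}{2\alpha},\qquad\text{the larger root of}\quad\alpha(p-1)(p-2)=p .
\end{equation}
Note that $3<p_\alpha<2+2/\alpha$ and $p_1=2+\sqrt2$.

\begin{theorem}\label{thm:sum}
Every sequence satisfying \eqref{RM} is admissible for $\pcal^*_\alpha$ if and only if $p\le p_\alpha$.
\end{theorem}

The second theorem decides admissibility for each nonincreasing sequence.

\begin{theorem}\label{thm:mono}
A nonincreasing sequence is admissible for $\pcal_\alpha^*$ if and only if
\[
\sum_{t=1}^\infty\eta_t=\infty\qquad\text{and}\qquad\eta_t=O\big(t^{-\frac{\alpha}{2+2\alpha}}\big).
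\]
These two conditions are sufficient without monotonicity as well.
\end{theorem}

\begin{remark}
For $\eta_t=\eta_1t^{-\theta}$, the range $\theta\in(\frac1{1+\alpha},1]$ of \cite{LSG} is replaced by the exact range $\theta\in[\frac{\alpha}{2+2\alpha},1]$. As $\alpha$ decreases, the first range shrinks and the second grows. The exponent $\alpha$ therefore matters because it limits the growth of $\phi'$ at infinity.
\end{remark}

\begin{remark}
The following heuristic explains \eqref{palpha}. In $a^2/\epsilon^2$ steps of size $\epsilon$, noise can carry the iterate a distance $a$ while the excess error stays of order $\epsilon$. This allows residuals of size $a$ on a set of probability $\epsilon a^{-1-\alpha}$. Among $a^{1+\alpha}/\epsilon$ further steps of size $a^{-\alpha}$, one is then likely to be an update of order one. For $p>2$, both groups of steps have bounded $p$-th power sums when $a^{1+\alpha-\alpha p}\le\epsilon\le a^{-2/(p-2)}$. For large $a$ such an $\epsilon$ exists exactly when $p\ge p_\alpha$.
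\end{remark}

\subsection{Almost sure convergence without a minimizer}
Admissibility for $\pcal_\alpha$ places no restriction on $\rho$. When $\inf_{H_K}\ecal$ is the Bayes error for every $\rho$, it gives strong universal consistency.

\begin{theorem}\label{thm:univ}
\begin{enumerate}[(a)]
\item Every sequence satisfying \eqref{RM} is admissible for $\pcal_\alpha$ if and only if $p\le1+1/\alpha$.
\item A nonincreasing sequence is admissible for $\pcal_\alpha$ if and only if $\sum_t\eta_t=\infty$ and $\eta_t=O(t^{-\frac{\alpha}{2+\alpha}})$. These two conditions are sufficient without monotonicity as well.
\end{enumerate}
\end{theorem}

\subsection{Behavior beyond the thresholds}
All four thresholds are attained by one kernel and by standard losses with binary labels.

\begin{theorem}\label{thm:div}
Let $\ycal=\{-1,1\}$. There is a Mercer kernel on $[0,3]\times[0,1]$ with the following property. Consider either of the settings
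\begin{enumerate}[(a)]
\item $\theta=\frac{\alpha}{2+2\alpha}$, $\bar p=p_\alpha$, and $\phi(y,a)=(1-ya)_+^{1+\alpha}$;
\item $\theta=\frac{\alpha}{2+\alpha}$, $\bar p=1+\frac1\alpha$, and $\phi(y,a)=(1-ya)_+^{1+\alpha}$ or $\phi(y,a)=|y-a|^{1+\alpha}$.
\end{enumerate}
For every nonincreasing sequence $\eta_t\to0$ with $\sup_tt^\theta\eta_t=\infty$, there is a measure $\rho$ such that
\[
\limsup_{t\to\infty}\ecal(f_t)=\infty\quad\text{almost surely.}
\]
The same conclusion holds for some sequence which satisfies \eqref{RM} for all $p>\bar p$. In setting (a), $\rho$ can be chosen so that a function in $H_K$ minimizes $\ecal$ among all measurable functions.
\end{theorem}

Under \eqref{RM}, this failure cannot be seen in expectation, and it does not occur for Lipschitz losses such as the logistic and Huber losses.

\begin{proposition}\label{prop:exp}
Let Assumption \ref{ass} hold, and let \eqref{RM} hold for some $p<\infty$. Then $\ebb\hat A_t\to0$. If $\phi'$ is bounded, then also $\hat A_t\to0$ almost surely.
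\end{proposition}

\begin{remark}
Take $\eta_t=\eta_1t^{-\theta}$ with $\eta_1>0$ arbitrarily small. For least squares with $0<\theta<1/3$, the algorithm converges in expectation for every bounded distribution, yet for some kernel and distribution its error is unbounded on almost every run. For the squared hinge loss with $0<\theta<1/4$, this happens even with the Bayes predictor in $H_K$.
\end{remark}

\section{Discussions}\label{sec:disc}
\subsection{Related work on almost sure convergence}
The closest result is \cite[Theorem 3]{LSG}, which gives sufficiency in Theorem \ref{thm:sum} for $p\le1+\alpha$. The exponent $p=2$ is the classical one \cite{RM,RS}, and square summability is also assumed in later analyses without bounded gradients \cite{LT,LY}. Theorems \ref{thm:sum} and \ref{thm:univ} show that, for smooth losses, it is optimal without a minimizer and can be relaxed with one.

Larger exponents are known in stochastic approximation under assumptions on higher moments of the noise \cite{Ben}. Nguyen, Nguyen, Nguyen and Maguluri \cite{NNNM} prove convergence in $\rbb^d$ for nonincreasing steps satisfying \eqref{RM}, given $p$-th moments and a drift condition such as strong convexity. For nonexpansive maps and $p>2$ they require a bounded solution set and uniformly bounded $p$-th moments, and they give a counterexample when the moments may grow with the iterate. Neither requirement is available for \eqref{ogd}, where the tails of $G_t$ have to be derived from the dynamics.

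Ou, Paudice and Wang \cite{OPW} obtain nearly tight almost sure rates for the last iterate under second moment assumptions. Their lower bounds, like ours, use rare shocks, which they place in a heavy-tailed oracle. In Theorem \ref{thm:div} the examples are bounded and identically distributed, and each gradient is that of a convex loss. To our knowledge, the exponents $p_\alpha$, $\frac\alpha{2+2\alpha}$ and $\frac\alpha{2+\alpha}$ have not previously been identified as convergence thresholds.

Our thresholds are worst-case statements over the classes $\pcal_\alpha$ and $\pcal^*_\alpha$. A particular kernel or loss may allow larger steps, and we do not decide admissibility for every individual non-monotone sequence. Compactness of $\xcal$ can be replaced by boundedness of $K$ throughout, if $O(\cdot)$ is replaced by $o(\cdot)$ in the sufficient conditions.

\subsection{Related work on convergence in expectation and on the techniques}
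Convergence in expectation of \eqref{ogd} is studied in \cite{YP,YZ,LSG,LinZ}, and general last-iterate bounds are given in \cite{SZ,LZ}. The first part of Proposition \ref{prop:exp} is in the spirit of these results and is included for comparison. The weighted sum $\Lambda$ below is of the kind familiar from such bounds.

We use the Moreau envelope as a Lyapunov function, an idea due to Davis and Drusvyatskiy \cite{DD}. An envelope with a varying parameter is used in \cite{OPW}. Our parameter is a free scale plus the sum of the remaining steps, and we need estimates at many scales at once. The iteration of stopping times in Lemma \ref{lem:max} follows the idea of Hoffmann-J{\o}rgensen's inequality \cite{HJ}. The splitting of $f_t$ in the proof of Theorem \ref{thm:sum} is borrowed from real interpolation.

\section{Proofs}\label{sec:proofs}
Write $\kappa=\sup_x\sqrt{K(x,x)}$, $s_t=\sum_{j\le t}\eta_j$ and $q_t=\sum_{j\le t}\eta_j^2$. Let $\ebb_t$ denote expectation given $z_1,\dots,z_{t-1}$. Constants $c,C>0$ may change from line to line. They may depend on the problem and the step size sequence, but not on time indices or on the scale $u$ introduced below.

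We use two known facts. A convex function $\gcal$ on a Hilbert space whose gradient is $\alpha$-H\"older with constant $L$ satisfies \cite[Lemma 9]{LSG}
\begin{equation}\label{smooth}
\frac{\alpha\|\nabla\gcal(f)-\nabla\gcal(g)\|^{1+1/\alpha}}{(1+\alpha)L^{1/\alpha}}\le\gcal(f)-\gcal(g)-\inn{f-g,\nabla\gcal(g)}\le\frac{L\|f-g\|^{1+\alpha}}{1+\alpha}.
\end{equation}
This applies to $\phi(y,\cdot)$, and to $\ecal$ with constant $L\kappa^{1+\alpha}$. Also, by \cite[Proposition 1]{YZ},
\begin{equation}\label{self}
|\phi'(y,a)|^{1+1/\alpha}\le C\phi(y,a),\qquad\text{and hence}\qquad\|G_t\|^2\le C\big(1+\phi(y_t,f_t(x_t))\big).
\end{equation}
In particular $|\phi'(y,a)|\le C+L|a|^\alpha$. So $\phi(y,g(x))$ and $\phi'(y,g(x))$ are bounded for each $g\in H_K$, and for each fixed $t$ the norm $\|f_t\|$ has a deterministic bound independent of $\rho$. We have $\ebb_tG_t=\nabla\ecal(f_t)$ and $\ebb_t\|G_t\|^2\le C(1+\hat A_t)$. Fix $\sigma\ge1$ such that $\ebb_t\|G_t\|^2\le\sigma^2$ whenever $\hat A_t\le1$.

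The next two lemmas are proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:basic}
Suppose that $\eta_t\to0$ and $s_t\to\infty$.
\begin{enumerate}[(a)]
\item We have $\|f_t\|^2\le C(1+s_t)$ and $\liminf_t\ebb\hat A_t=0$.
\item If $f_H$ exists, then $\ebb\|f_T-f_H\|^2+\sum_{t\le T}\eta_t\ebb\hat A_t\le C(1+q_T)$, where $C$ depends only on $\phi$, $\kappa$, $\|f_H\|$ and the step sizes. Moreover $\sup_t\|f_t\|^2/(1+q_t)<\infty$ almost surely.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compact}
For each $\gamma>0$ there is $C_\gamma$ such that every $f\in H_K$ with $\rcal(f)\le1$ satisfies $|\phi'(y,f(x))|\le C_\gamma+\gamma\|f\|^\alpha$ for $\rho$-almost all $(x,y)$.
\end{lemma}

\subsection{Reduction to large updates}
For $u>0$ define the Moreau envelope
\[
M_u(f)=\min_{g\in H_K}\Big\{\rcal(g)+\frac{\|f-g\|^2}{2u}\Big\}\le\rcal(f).
\]
Its minimizer $g$ satisfies $\nabla\ecal(g)=(f-g)/u$. The right inequality in \eqref{smooth} therefore gives
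\begin{equation}\label{back}
\rcal(f)\le2M_u(f)+C\big(uM_u(f)\big)^{\frac{1+\alpha}2}.
\end{equation}
Given integers $m\le T$ and a scale $u\ge1$, put, for $m\le t\le T$,
\[
u_t=u+\sum_{j=t}^{T-1}\eta_j,\qquad N_t=\sqrt{2M_{u_t}(f_t)},\qquad\Lambda_m(T,u)=\sum_{j=m}^{T-1}\frac{\eta_j^2}{u_{j+1}} .
\]
Let $g_t$ be the minimizer defining $M_{u_t}(f_t)$ and let $d_t=(f_t-g_t)/u_t=\nabla\ecal(g_t)$. Then $N_t^2=2\rcal(g_t)+u_t\|d_t\|^2$ and $f_{t+1}-g_t=u_{t+1}d_t-\eta_t(G_t-d_t)$. Using $g_t$ as a competitor in $M_{u_{t+1}}(f_{t+1})$, we get the one-step inequality
\begin{equation}\label{onestep}
N_{t+1}^2\le N_t^2-2\eta_t\inn{d_t,G_t-d_t}+h_t^2,\qquad h_t=\frac{\eta_t\|G_t-d_t\|}{\sqrt{u_{t+1}}}.
\end{equation}
Monotonicity of $\nabla\ecal$ gives $\inn{d_t,\nabla\ecal(f_t)-d_t}\ge0$. Consequently
\begin{equation}\label{mono}
\ebb_t\inn{d_t,G_t-d_t}\ge0,\qquad\|d_t\|\le\|\nabla\ecal(f_t)\|,\qquad\ebb_t\|G_t-d_t\|^2\le\ebb_t\|G_t\|^2 .
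\end{equation}

For $\delta\in(0,1)$ and $t\ge m$ define the following events, which depend on $m$ and $\delta$:
\[
\Omega_t=\big\{\hat A_j\le1\text{ and }\eta_j\|G_j\|\le\delta\text{ for all }m\le j<t\big\},\qquad
J_t=\Omega_t\cap\big\{\hat A_t\le1,\ \eta_t\|G_t\|>\delta\big\}.
\]
On $J_t$, the first large update from time $m$ onward occurs at time $t$.

\begin{lemma}\label{lem:max}
Suppose that $\sigma\eta_t\le\delta$ for all $t\ge m$. For every $r>0$ and every integer $k\ge1$,
\[
\Pr\Big\{\text{for some }t\in[m,T],\ \Omega_t\text{ holds and }N_t>N_m+k\Big(r+\frac{2\delta}{\sqrt u}\Big)\Big\}\le\Big(\frac{\sigma^2\Lambda_m(T,u)}{r^2}\Big)^k .
\]
\end{lemma}
\begin{proof}
Let $\zeta_t=-\eta_t\inn{d_t,G_t-d_t}/N_t$, with $\zeta_t=0$ if $N_t=0$. Since $u_t\|d_t\|^2\le N_t^2$, we have $|\zeta_t|\le h_t$. By \eqref{mono}, $\ebb_t\zeta_t\le0$. By \eqref{onestep}, $N_{t+1}$ is at most the length of the planar vector $(N_t+\zeta_t,\sqrt{h_t^2-\zeta_t^2})$, so $N_{t+1}\le N_t+h_t$. For $l\ge0$, the number $(N_{t+1}-l)_+$ is at most the distance from that vector to $(\min\{N_t,l\},0)$. Thus
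\[
(N_{t+1}-l)_+^2\le(N_t-l)_+^2+2(N_t-l)_+\zeta_t+h_t^2 .
\]
Put $l_j=N_m+j(r+2\delta/\sqrt u)$. Since $\Omega_{t+1}\subset\Omega_t\cap\{\hat A_t\le1\}$, the last inequality and \eqref{mono} show that
\[
V^j_t=\ibb_{\Omega_t}(N_t-l_j)_+^2+\sigma^2\sum_{i=t}^{T-1}\frac{\eta_i^2}{u_{i+1}},\qquad m\le t\le T,
\]
is a nonnegative supermartingale for each $j\geq0$.

Let $\tau_0=m$. Let $\tau_{j+1}$ be the first $t\in[m,T]$ at which $\Omega_t$ holds and $N_t>l_j+r$, and let $\tau_{j+1}=\infty$ if there is none. These stopping times are nondecreasing. On $\Omega_{t+1}$ we have $h_t\le(\delta+\sigma\eta_t)/\sqrt u\le2\delta/\sqrt u$. Hence $N_{\tau_j}\le l_j$ and $V^j_{\tau_j}\le\sigma^2\Lambda_m(T,u)$ when $\tau_j<\infty$. On the other hand, $V^j_{\tau_{j+1}}\ge r^2$ when $\tau_{j+1}<\infty$. Optional stopping gives
\[
r^2\Pr\{\tau_{j+1}<\infty\}\le\sigma^2\Lambda_m(T,u)\Pr\{\tau_j<\infty\}.
\]
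The event in the lemma implies $\tau_k<\infty$, and the claim follows.
\end{proof}

Now assume \eqref{RM}. We may take $p>2$. Write $\beta=1/(p-1)$ and $\Gamma_m=\sum_{t\ge m}\eta_t^p$, so that $\eta_t^2=(\eta_t^p)^\beta\eta_t^{1-\beta}$. If $m$ is so large that $\Gamma_m\le1$, then $u_t\le2u_{t+1}$, and H\"older's inequality gives
\begin{equation}\label{Lambda}
\Lambda_m(T,u)\le\Gamma_m^\beta\Big(\sum_{t=m}^{T-1}\eta_tu_{t+1}^{-\frac1{1-\beta}}\Big)^{1-\beta}\le2\Gamma_m^\beta\Big(\int_u^\infty x^{-\frac1{1-\beta}}dx\Big)^{1-\beta}\le C\Gamma_m^\beta u^{-\beta}.
\end{equation}

\begin{proposition}\label{prop:red}
Let \eqref{RM} hold for some $p$. Suppose that along some sequence of integers $m\to\infty$ we have $\ebb\hat A_m\to0$ and, for each $\delta\in(0,1)$, $\Pr\{\bigcup_{t\ge m}J_t\}\to0$. Then $\hat A_t\to0$ almost surely.
\end{proposition}
\begin{proof}
Fix $\varepsilon\in(0,1)$. By \eqref{back} there is $\omega\in(0,1)$ such that $\rcal(f)\le\varepsilon$ whenever $\sqrt{2M_u(f)}\le3\omega$ for some $u\le2$. Fix an integer $k>p$, put $r=\omega/k$ and $\delta=\omega/(2k)$, and let $m$ be large. Divide the times $t\ge m$ into the nonempty blocks
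\[
I_n=\{t\ge m:\ n\le s_{t-1}-s_{m-1}<n+1\},\qquad n\ge0 .
\]
Apply Lemma \ref{lem:max} with $T=\max I_n$ and $u=1$, and write $\lambda_n=\Lambda_m(T,1)$. Since $u_t\le2$ for $t\in I_n$,
\begin{equation}\label{block}
\Pr\big\{2\hat A_m\le\omega^2,\text{ and for some }t\in I_n\text{ both }\Omega_t\text{ and }\hat A_t>\varepsilon\text{ hold}\big\}\le(\sigma^2\lambda_n/r^2)^k .
\end{equation}
Let $v_j=\sum_{t\in I_j}\eta_t^2$. As $\sum_{t\in I_j}\eta_t\le2$, H\"older's inequality gives $\|v\|_{\ell^{p-1}}\le2\Gamma_m^\beta$. For $t\in I_j$ with $t<T$ we have $u_{t+1}\ge\max\{1,n-j-1\}\ge(1+n-j)/3$. Hence $\lambda_n\le3\sum_{j\le n}v_j/(1+n-j)$. The sequence $1/(1+n)$ lies in $\ell^b$ for every $b>1$, and $k>p-1$. So Young's convolution inequality gives $\|\lambda\|_{\ell^k}\le C\Gamma_m^\beta$.

Suppose that $\hat A_t>\varepsilon$ for some $t\ge m$, and take the first such $t$. If none of the events $J_j$ occurs, then $\Omega_t$ holds. Summing \eqref{block} over $n$, we obtain
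\[
\Pr\Big\{\sup_{t\ge m}\hat A_t>\varepsilon\Big\}\le\frac{2\ebb\hat A_m}{\omega^2}+\Pr\Big\{\bigcup_{t\ge m}J_t\Big\}+C_\varepsilon\Gamma_m^{\beta k}.
\]
The right side tends to zero along the given sequence, and the left side is nonincreasing in $m$. Since $\varepsilon$ was arbitrary, $\hat A_t\to0$ almost surely.
\end{proof}

\subsection{Proofs of the sufficient conditions}
By Lemma \ref{lem:basic}(a) and Proposition \ref{prop:red}, if \eqref{RM} holds for some $p$, then almost sure convergence follows from
\begin{equation}\label{small}
\eta_t\|G_t\|\,\ibb_{\{\hat A_t\le1\}}\to0\quad\text{almost surely.}
\end{equation}

\begin{proof}[Proof of sufficiency in Theorems \ref{thm:mono} and \ref{thm:univ}]
By \eqref{self} and Markov's inequality,
\[
\Pr\{\hat A_t\le1,\ \eta_t\|G_t\|>\delta\}\le C(\eta_t/\delta)^{1+1/\alpha}.
\]
For $p\le1+1/\alpha$, the Borel--Cantelli lemma gives \eqref{small}. This settles Theorem \ref{thm:univ}(a).

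Let $\nu=2$ in Theorem \ref{thm:mono} and $\nu=1$ in Theorem \ref{thm:univ}(b). In both cases $\eta_t=O(t^{-\theta})$ with $\theta=\alpha/(2+\nu\alpha)$, so \eqref{RM} holds for $p>1/\theta$. Lemma \ref{lem:basic} gives $\|f_t\|^2=O(t^{1-\nu\theta})=O(t^{2\theta/\alpha})$ almost surely. Thus $\eta_t\|f_t\|^\alpha$ is almost surely bounded. Since $z_t$ is independent of $f_t$, Lemma \ref{lem:compact} with $\gamma\to0$ gives \eqref{small}.
\end{proof}

For Theorem \ref{thm:sum}, neither a bound on $\|f_t\|$ nor a bound on $\hat A_t$ suffices. We split $f_t$ into a function with small excess error and a remainder too short to cause a large update.

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:sum}]
We may assume $p=p_\alpha$. Then $\beta=1/(p-1)<1/2$.

\emph{Step 1: starting times.} For each $T$, let $m$ minimize $\ebb\hat A_t$ over $\{t\le T:s_t>s_T/2\}$. The steps in this set sum to at least $s_T/2$, and $m\to\infty$ as $T\to\infty$. Lemma \ref{lem:basic}(b) gives
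\[
\ebb\hat A_m\le C(1+q_T)/s_T,\qquad\ebb\|f_m-f_H\|^2\le C(1+q_T).
\]
By H\"older's inequality, $q_T\le q_j+\Gamma_j^\beta s_T^{1-\beta}$ for every $j$, so $q_T=o(s_T^{1-\beta})$. In particular $\ebb\hat A_m\to0$. Since $M_u(f)\le\min\{\rcal(f),\|f-f_H\|^2/u\}$, we also have
\[
\ebb\sup_{u>0}u^\beta M_u(f_m)\le\ebb\big[\hat A_m^{1-\beta}\|f_m-f_H\|^{2\beta}\big]\le C(1+q_T)s_T^{\beta-1}\to0 .
\]
Along this sequence of $m$, the event $\wcal=\{2M_u(f_m)\le u^{-\beta}\text{ for all }u>0\}$ has probability tending to one. Fix $\delta\in(0,1)$ and take $m$ large in this sequence.

\emph{Step 2: a tail bound at every scale.} Let $t\ge m$ and $u\ge1$. Apply Lemma \ref{lem:max} with horizon $t$, $k=2$ and $r=xu^{-\beta/2}$, where $x>0$. On $\wcal$ we have $N_m\le u^{-\beta/2}$, so the level in the lemma is at most $(5+2x)u^{-\beta/2}$. By \eqref{Lambda}, the probability bound is at most $Cx^{-4}$. Hence
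\begin{equation}\label{tail}
\Pr\big(\wcal\cap\Omega_t\cap\{M_u(f_t)>\lambda u^{-\beta}\}\big)\le C\lambda^{-2}\qquad\text{for all }\lambda>0 .
\end{equation}

\emph{Step 3: the probability of a large update.} Fix $t\ge m$ and define $a$ by $L(\sqrt2\kappa a)^\alpha=\delta/(4\kappa\eta_t)$. As $m$ is large, $a\ge1$ and $\sup_{x,y}|\phi'(y,f_H(x))|\le\delta/(4\kappa\eta_t)$.

Suppose that $uM_u(f_t)\le a^2$, and let $g$ be the minimizer defining $M_u(f_t)$. Then $\|f_t-g\|\le\sqrt2a$ and $\rcal(g)\le a^2/u$. If $\eta_t\|G_t\|>\delta$, the H\"older condition forces
\[
|\phi'(y_t,g(x_t))-\phi'(y_t,f_H(x_t))|>\frac{\delta}{2\kappa\eta_t}=2L(\sqrt2\kappa a)^\alpha .
\]
By \eqref{smooth} and $\nabla\ecal(f_H)=0$, the left side has conditional moment of order $1+1/\alpha$ at most $C\rcal(g)$. Markov's inequality therefore gives
\begin{equation}\label{jump}
\ebb_t\ibb_{\{\eta_t\|G_t\|>\delta\}}\le Ca^{1-\alpha}/u\qquad\text{on }\{uM_u(f_t)\le a^2\}.
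\end{equation}

Let $u_*$ be the largest power of two not exceeding $a^{2/(1-\beta)}$. On $\{\hat A_t\le1\}$, let $U$ be the largest $u\in\{1,2,4,\dots,u_*\}$ with $uM_u(f_t)\le a^2$. It exists because $u=1$ qualifies. If $U=u<u_*$, then $2uM_{2u}(f_t)>a^2\ge u_*^{1-\beta}$, and \eqref{tail} yields
\[
\Pr\big(\wcal\cap\Omega_t\cap\{\hat A_t\le1,\ U=u\}\big)\le C(u/u_*)^{2-2\beta}.
\]
This is trivially true for $u=u_*$ too. Combining it with \eqref{jump} and using $2-2\beta>1$, we get
\[
\Pr(\wcal\cap J_t)\le Ca^{1-\alpha}\sum_{u\in\{1,2,4,\dots,u_*\}}\frac1u\Big(\frac u{u_*}\Big)^{2-2\beta}\le\frac{Ca^{1-\alpha}}{u_*}\le Ca^{1-\alpha-\frac2{1-\beta}}.
\]
By \eqref{palpha}, $\frac2{1-\beta}-1+\alpha=\frac p{p-2}+\alpha=\alpha p$. So the last bound is $Ca^{-\alpha p}\le C(\eta_t/\delta)^p$, and
\[
\Pr\Big\{\bigcup_{t\ge m}J_t\Big\}\le1-\Pr(\wcal)+C\delta^{-p}\Gamma_m\to0 .
\]
Proposition \ref{prop:red} finishes the proof.
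\end{proof}

\subsection{Proofs of divergence and of the necessary conditions}
Let $\nu=2$ in setting (a) of Theorem \ref{thm:div} and $\nu=1$ in setting (b). Write the loss as $\phi(y,a)=\ell(1-ya)$, where $\ell(r)=r_+^{1+\alpha}$. If $\nu=1$, we also allow $\ell(r)=|r|^{1+\alpha}$.

\paragraph{The kernel.} Let $e_0,e_1,\dots$ be the standard basis of the space of square-summable sequences. Choose continuous surjections $\chi_k:[0,1]\to[-1,1]$, $k\ge1$, with disjoint supports. On $[0,3]\times[0,1]$ put
\[
\Phi(b,b')=be_0+\sum_{k\ge1}k^{-1}\chi_k(b')e_k,\qquad K(x,x')=\inn{\Phi(x),\Phi(x')}.
\]
The map $\Phi$ is continuous, and its range contains every $be_0+ce_k$ with $0\le b\le3$ and $|c|\le1/k$. We identify $f\in H_K$ isometrically with the sequence $(f^0,f^1,\dots)$ for which $f(x)=\inn{f,\Phi(x)}$, and we specify inputs by their features $\Phi(x)$. In terms of the residual $r_t=1-y_tf_t(x_t)$, the update is $f_{t+1}=f_t+\eta_ty_t\ell'(r_t)\Phi(x_t)$.

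\paragraph{The measure.} We use three kinds of examples.
\begin{itemize}
\item \emph{Base examples} have feature $e_0$ and total probability $1/2$. Their label is $+1$ with conditional probability $\vartheta=3^\alpha/(1+3^\alpha)$. Their conditional error $\psi(f^0)=\vartheta\ell(1-f^0)+(1-\vartheta)\ell(1+f^0)$ is convex and coercive, with $\psi'(1/2)=0$ and $\psi''(1/2)>0$.
\item The \emph{driver} of level $k\ge1$ has feature $2(\nu-1)e_0+c_ke_k$ with $0<c_k\le1/k$, label $+1$, and probability $\pi_k\le2^{-k-2}$.
\item The \emph{trigger} of level $k$ has feature $3e_0-e_k/k$, label $+1$, and probability $\pi_k'\le\pi_k$.
\end{itemize}
Let $\rho_k$ contain the base examples and levels $1,\dots,k$, and let $\rho$ contain the base examples and all levels. In each case the remaining mass is put on the feature $0$ with equally likely labels, which causes no update. If $\nu=2$, then $f_H=e_0/2$ has zero loss on all drivers and triggers. It therefore minimizes the error among all measurable functions, for each of these measures.

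The driver slowly raises $f^k$. When $\nu=2$ it can do so because the base examples make $f^0$ fluctuate around $1/2$. Once $f^k$ is large, a trigger causes a large jump in $f^0$.

\paragraph{The step sizes.} Call a sequence $\eta_t\to0$ \emph{$\nu$-unstable} if there is a sequence of tuples $(S,T,T',\epsilon,a)$, with integers $0\le S<T<T'$, $\epsilon\to0$ and $a\to\infty$, along which the following hold. Here $n=T-S$ and $n'=T'-T$.
\begin{enumerate}[(i)]
\item $\epsilon\le\eta_t\le2\epsilon$ for $S<t\le T$, and $s_T=O(n\epsilon)$. If $\nu=2$, also $q_T=O(n\epsilon^2)$.
\item $n\epsilon^\nu/a^2\to\infty$.
\item $a^\alpha\min_{T<t\le T'}\eta_t\to\infty$ and $n\epsilon a^{\alpha-1}=o(n')$.
\end{enumerate}

\begin{lemma}\label{lem:level}
Let $\{\eta_t\}$ be $\nu$-unstable. Fix $k$, the levels below $k$, and $0<\pi_k\le2^{-k-2}$. There are $c_k$, $\pi_k'$ and an integer $T_k$ such that $\Pr\{\max_{t\le T_k}|f_t^0|\le k\}\le1/k$ under $\rho_k$.
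\end{lemma}
\begin{proof}
Limits are taken along the tuples, and all constants are independent of the tuple. Unless stated otherwise, drivers and triggers are those of level $k$. By (iii) we can choose $\pi'_k$ with
\[
n'\pi_k'\to\infty,\qquad n\epsilon a^{\alpha-1}\pi_k'\to0 .
\]
Then $\pi'_k\to0$ by (ii), so $\pi'_k\le\pi_k$ eventually. Put $w=1/2$ if $\nu=1$. Put $w=b_0\sqrt\epsilon$ if $\nu=2$, where $b_0>0$ depends only on $\alpha$ and $k$ and is specified in Step 4. Let $c_k=w/(2ak)$ and $Y_t=f_t^k/k$. Only two examples change $Y_t$:
\begin{align*}
\text{driver:}&\quad r_t=1-2(\nu-1)f_t^0-\frac{wY_t}{2a},&Y_{t+1}&=Y_t+\frac{w}{2ak^2}\,\eta_t\ell'(r_t),\\
\text{trigger:}&\quad r_t=1-3f_t^0+Y_t,&Y_{t+1}&=Y_t-\frac1{k^2}\,\eta_t\ell'(r_t).
\end{align*}
It suffices to show that $\bcal=\{\max_{t\le T'+1}|f_t^0|\le k\}$ has probability tending to zero.

\emph{Step 1: $\min\{Y_t,2a\}$ hardly decreases up to time $T+1$.} Suppose that $|f_t^0|\le k$. If $Y_t>3a$, then $t$ is large, because $\|f_t\|$ is bounded independently of the measure for each fixed $t$. So $\eta_t\le1/9$. For both examples $|r_t|\le4Y_t/3$ and $|\ell'(r_t)|\le3Y_t$, whence $Y_{t+1}\ge2Y_t/3>2a$. If $Y_t\le3a$, a driver does not decrease $Y_t$. Indeed, either $\ell'\ge0$, or $\nu=1$ and $r_t\ge1/4$.

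Thus, on $\bcal$, the quantity $\min\{Y_t,2a\}$ decreases only at triggers with $Y_t\le3a$. Its total decrease up to time $T+1$ is at most
\[
D=\sum_{t\le T}\eta_t\,(\ell'(r_t))_+\,\ibb_{\{z_t\text{ is a trigger},\ Y_t\le3a,\ |f_t^0|\le k\}}.
\]
By (i), $\ebb D\le C\pi_k's_Ta^\alpha=o(a)$. Hence $\Pr\{D>a\}\to0$.

\emph{Step 2: if $Y_t$ reaches $2a$, then $f_t^0$ jumps.} Suppose that $\bcal$ holds, $D\le a$ and $\max_{t\le T+1}Y_t\ge2a$. By Step 1, $Y_t\ge a$ from time $T+1$ until the next trigger or time $T'$, whichever comes first. If that trigger arrives at a time $t\le T'$, then by (iii)
\[
f_{t+1}^0-f_t^0=3\eta_t\ell'(r_t)\ge3\eta_t(a-3k)^\alpha>2k,
\]
which contradicts $\bcal$. So this case has probability at most $(1-\pi_k')^{n'}\to0$.

It remains to treat $\bcal'=\bcal\cap\{D\le a\}\cap\{\max_{t\le T+1}Y_t<2a\}$. Let $I$ be the sum of $\eta_t\ell'(r_t)$ over the drivers arriving at times $t\le T$. On $\bcal'$ its terms are nonnegative and $2a>Y_{T+1}\ge wI/(2ak^2)-D$. Therefore
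\begin{equation}\label{impulse}
I\le6k^2a^2/w\qquad\text{on }\bcal' .
\end{equation}

\emph{Step 3: the case $\nu=1$.} On $\bcal'$ each driver up to time $T$ has $r_t\ge1/2$. With probability tending to one, at least $\pi_kn/2$ drivers arrive in $(S,T]$. Then $I\ge\ell'(1/2)\pi_kn\epsilon/2$, which is incompatible with \eqref{impulse} and (ii). So $\Pr(\bcal')\to0$.

\emph{Step 4: the case $\nu=2$.} Put $Q=n\epsilon^{3/2}$. By (ii), the numbers $a$, $a^2/w$, $n\epsilon^2$ and $\epsilon\sqrt n$ are all $o(Q)$. In particular $I+D=o(Q)$ on $\bcal'$. We will show that the base examples force $I\geq cQ$.

First we bound the influence of the lower levels. Let $I_0$ be the sum of $\eta_t\ell'(r_t)$ over the times $t\le T$ at which a driver or trigger of a level below $k$ arrives. Let $g=e_0/2+\sum_{1\le j<k}e_j/4$. There is a constant $\mu>0$ such that $g(x)\ge1+\mu$ at these examples, and $g(x)\ge1$ at those of level $k$. For a driver or trigger of any level, $\ell'(r_t)>0$ only if $f_t(x_t)<1$, so
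\[
\inn{f_t-g,G_t}=\ell'(r_t)\big(g(x_t)-f_t(x_t)\big)\ge\ell'(r_t)\big(g(x_t)-1\big).
\]
The base examples contribute $\frac12\psi'(f_t^0)(f_t^0-\frac12)\ge0$ to $\ebb_t\inn{f_t-g,G_t}$. Expanding $\|f_{t+1}-g\|^2$ and summing over $t$ gives
\[
2\mu\,\ebb I_0\le\|g\|^2+\sum_{t\le T}\eta_t^2\,\ebb\|G_t\|^2\le C(1+q_T)=O(n\epsilon^2)=o(Q).
\]
Here we used Lemma \ref{lem:basic}(b), whose constant is uniform because $f_H=e_0/2$.

Next let $v_t=1-2f_t^0$, and suppose that $S<t\le T$ and $|f_t^0|\le k$. Given that $z_t$ is a base example, $v_{t+1}-v_t$ is bounded by $C\epsilon$ in absolute value, and its conditional mean is $2\eta_t\psi'(f_t^0)=-\eta_t\lambda(v_t)v_t$. Here $\lambda$ is continuous and positive, with $\lambda(0)=\psi''(1/2)$. If moreover $|v_t|\le\sqrt\epsilon$, then $r_t$ is close to $1/2$ or $3/2$, so $|v_{t+1}-v_t|\ge c\epsilon$. Define
\[
h(v)=2v+\sqrt{\epsilon+v^2},\qquad X_t=\big(h(v_{t+1})-h(v_t)\big)\ibb_{\{z_t\text{ is a base example},\ |f^0_t|\le k\}}.
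\]
The function $h$ is convex, $1\le h'\le3$, and $h''\ge c/\sqrt\epsilon$ on $[-2\sqrt\epsilon,2\sqrt\epsilon]$. Thus $|X_t|\le C\epsilon$, and on $\{|f_t^0|\le k\}$ Taylor's formula gives
\begin{equation}\label{drift}
\ebb_tX_t\ge-\tfrac12\eta_t\lambda(v_t)v_th'(v_t)+c\epsilon^{3/2}\ibb_{\{|v_t|\le\sqrt\epsilon\}}\ge b_1\epsilon^{3/2}-b_2\epsilon(v_t)_+ .
\end{equation}
The last inequality is checked separately for $v_t<-\sqrt\epsilon$, $|v_t|\le\sqrt\epsilon$ and $v_t>\sqrt\epsilon$. The constants $b_1,b_2>0$ depend only on $\alpha$ and $k$. We take $b_0=b_1/(4b_2)$.

All remaining sums run over $S<t\le T$. On $\bcal'$, the examples other than base examples move $v_t$ by a total of at most $6(I+D+I_0)$. Telescoping $h(v_t)$ gives
\[
\sum X_t\le12k+18(I+D+I_0)\qquad\text{on }\bcal'.
\]
The martingale sum $\sum(X_t-\ebb_tX_t)$ has $L^2$ norm $O(\epsilon\sqrt n)=o(Q)$. So on $\bcal'$, outside an event of vanishing probability, $\sum\ebb_tX_t\le b_1Q/2$. By \eqref{drift} this implies $\sum(v_t)_+\ge2nw$, and hence
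\[
\sum(v_t-w)_+\ge nw .
\]
On $\bcal'$ a driver has $r_t\ge v_t-w$ and $v_t\le2k+1$, so $\ell'(r_t)\ge c(v_t-w)_+$. The martingale sum
\[
\epsilon\sum(v_t-w)_+\ibb_{\{|f_t^0|\le k\}}\big(\ibb_{\{z_t\text{ is a driver}\}}-\pi_k\big)
\]
also has $L^2$ norm $O(\epsilon\sqrt n)=o(Q)$. Therefore, on $\bcal'$ and outside an event of vanishing probability,
\[
I\ge\tfrac12c\,\pi_k\epsilon nw=\tfrac12c\,\pi_kb_0Q .
\]
This is incompatible with \eqref{impulse}. Hence $\Pr(\bcal')\to0$ in this case too. Choosing a sufficiently late tuple and $T_k=T'+1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
Let $\{\eta_t\}$ be $\nu$-unstable. Apply Lemma \ref{lem:level} for $k=1,2,\dots$ with
\[
\pi_k=2^{-k-2}/\max\{1,T_1,\dots,T_{k-1}\}.
\]
The total variation distance between $\rho$ and $\rho_k$ is at most $2\sum_{j>k}\pi_j\le2^{-k}/T_k$. So under $\rho$ we have $\Pr\{\sup_t|f_t^0|\le k\}\le1/k+2^{-k}$ for every $k$. It follows that $\sup_t|f_t^0|=\infty$ almost surely. Since $\ecal(f_t)\ge\psi(f_t^0)/2$, we get $\limsup_t\ecal(f_t)=\infty$ almost surely. It remains to show that the sequences in the theorem are $\nu$-unstable.

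\emph{Nonincreasing sequences.} Here $1/\theta=\nu+2/\alpha\ge3$. Choose times $T'\to\infty$ at which
\[
R:=(T')^\theta\eta_{T'}=\max_{t\le T'}t^\theta\eta_t\to\infty .
\]
Put $\epsilon=\eta_{T'}$, $S=\lceil T'/2\rceil$, $T=\lceil3T'/4\rceil$ and $a=R\epsilon^{-1/\alpha}$. For $t\le T'$ we have $\epsilon\le\eta_t\le\epsilon(T'/t)^\theta$, which gives (i). Next, $n\epsilon^\nu/a^2\asymp R^{1/\theta-2}\to\infty$, which is (ii). Finally $a^\alpha\epsilon=R^\alpha\to\infty$ and $n\epsilon a^{\alpha-1}\le n\epsilon=o(n')$, which is (iii).

\emph{A sequence satisfying \eqref{RM} for all $p>\bar p$.} Let $\gamma=2/(\bar p-\nu)$. In both settings
\[
1+\alpha+\gamma(\nu-1)=\alpha\bar p;
\]
for $\nu=2$ this is \eqref{palpha}. We concatenate blocks indexed by $j\ge1$. With $a=2^j$, block $j$ consists of
\[
n=\lceil ja^2\epsilon^{-\nu}\rceil\text{ steps of size }\epsilon=a^{-\gamma},\quad\text{then}\quad n'=\lceil jn\epsilon a^{\alpha-1}\rceil\text{ steps of size }\epsilon'=ja^{-\alpha}.
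\]
We have $n\asymp j\epsilon^{-\bar p}$ and $n'\asymp j^2a^{\alpha\bar p}$. Hence $\sum_t\eta_t^p<\infty$ for every $p>\bar p$, while $\sum_t\eta_t=\infty$. Take $(S,T]$ and $(T,T']$ to be the two parts of block $j$. Conditions (ii) and (iii) hold by construction.

For (i), note that $n\epsilon\asymp ja^{2+\gamma(\nu-1)}$ grows geometrically in $j$ and that $n'\epsilon'\asymp j^2n\epsilon/a=o(n\epsilon)$. So $s_T=O(n\epsilon)$. If $\nu=2$, then $n\epsilon^2\asymp ja^2$, and $n'(\epsilon')^2\asymp j^4a^{\alpha(\bar p-2)}=o(a^2)$ because $\alpha(\bar p-2)=\bar p/(\bar p-1)<2$. So $q_T=O(n\epsilon^2)$.
\end{proof}

\begin{proof}[Proof of necessity in Theorems \ref{thm:sum}, \ref{thm:mono} and \ref{thm:univ}]
In view of Theorem \ref{thm:div}, we only need to check that a sequence admissible for $\pcal^*_\alpha$ is nonsummable and tends to zero. Use the kernel above and $\ell(r)=r_+^{1+\alpha}$.

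If $\sum_t\eta_t<\infty$, take a single example with label $+1$ and feature $ce_0$, where $0<c\le1$ and $4c^2\sum_t\eta_t\le1$. Its predicted value stays in $[0,1/2]$, whereas $e_0/c$ has zero error. So $\hat A_t\ge\ell(1/2)$ for all $t$.

Next take base examples only. If $\hat A_t\to0$, then $f_t^0\to1/2$. Thus $|f_{t+1}^0-f_t^0|\ge\eta_t\ell'(1/4)$ for large $t$, which forces $\eta_t\to0$.
\end{proof}

\appendix
\section{Additional Proofs}\label{sec:app}
\begin{proof}[Proof of Lemma \ref{lem:basic}]
Apart from the last assertion, the argument follows \cite{LSG}. Write $\phi_t=\phi(y_t,f_t(x_t))$. For $g\in H_K$, convexity and \eqref{self} give
\[
\|f_{t+1}-g\|^2\le\|f_t-g\|^2+2\eta_t\big(\phi(y_t,g(x_t))-\phi_t\big)+C_0\eta_t^2(1+\phi_t),
\]
where $C_0$ is the second constant in \eqref{self}. Finitely many initial steps only affect the constants, so we may assume $C_0\eta_t\le1$. Taking $g=0$ yields $\|f_t\|^2\le C(1+s_t)$. Taking expectations yields
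\[
\ebb\|f_{t+1}-g\|^2+\eta_t\ebb\hat A_t\le\ebb\|f_t-g\|^2+2\eta_t\rcal(g)+C\eta_t^2 .
\]
Sum this over $t$. Since $q_T=o(s_T)$, we get $\liminf_t\ebb\hat A_t\le2\rcal(g)$ for every $g$, which proves (a). The choice $g=f_H$ gives the first part of (b).

For the last assertion put $D_t=\|f_t-f_H\|$, $B=\sup_{x,y}\phi(y,f_H(x))$, and
\[
Z_t=\inn{f_t-f_H,G_t},\qquad Z_t^*=\phi'(y_t,f_H(x_t))\big(f_t(x_t)-f_H(x_t)\big).
\]
Convexity gives $Z_t\ge Z_t^*$ and $Z_t\ge\phi_t-B\ge-B$. Also $\ebb_tZ_t^*=0$ and $|Z_t^*|\le CD_t$. Choose $\vartheta_t\in[0,1]$, depending on $z_1,\dots,z_{t-1}$, so that
\[
\xi_t=\vartheta_t(Z_t^*)_+-\min\{(Z_t^*)_-,B\}
\]
satisfies $\ebb_t\xi_t=0$. Then $Z_t\ge\xi_t\ge-B$ and $\ebb_t(\xi_t)_+=\ebb_t(\xi_t)_-\le B$. Hence $\ebb_t\xi_t^2\le B^2+CBD_t$, and so $\ebb\xi_t^2\le C\sqrt{1+q_t}$. With $\tilde\eta_t=2\eta_t-C_0\eta_t^2\in[\eta_t,2\eta_t]$,
\[
D_{t+1}^2\le D_t^2-2\eta_tZ_t+C_0\eta_t^2(1+B+Z_t)\le D_t^2-\tilde\eta_t\xi_t+C\eta_t^2 .
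\]
The martingale $\sum_t\tilde\eta_t\xi_t/(1+q_t)$ is bounded in $L^2$, because $\sum_t\eta_t^2(1+q_t)^{-3/2}<\infty$. It therefore converges almost surely, and summation by parts gives $\sum_{t\le T}\tilde\eta_t\xi_t=O(1+q_T)$. Thus $D_T^2=O(1+q_T)$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Suppose the claim fails for some $\gamma$. Then there are $g_n$ with $\rcal(g_n)\le1$ and
\[
\operatorname*{ess\,sup}_{(x,y)}|\phi'(y,g_n(x))|>n+\gamma\|g_n\|^\alpha .
\]
Necessarily $R_n=\|g_n\|\to\infty$. By the Arzel\`a--Ascoli theorem we may assume that $g_n/R_n$ converges uniformly on $\xcal$ to a function $v$. For $0\le R\le R_n$, convexity gives $\ecal(Rg_n/R_n)\le\ecal(0)+1$. Hence $\ecal(Rv)\le\ecal(0)+1$ for all $R\ge0$.

By Fatou's lemma, for almost every $(x,y)$ the convex function $R\mapsto\phi(y,Rv(x))$ has a finite lower limit at $+\infty$. It is then nonincreasing, so $\phi(y,R_nv(x))\le\phi(y,0)$. By \eqref{self} and the H\"older condition,
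\[
|\phi'(y,g_n(x))|\le C+LR_n^\alpha\|g_n/R_n-v\|_\infty^\alpha
\]
almost everywhere. This contradicts the choice of $g_n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
If $\phi'$ is bounded, then \eqref{small} holds, which gives the second assertion.

For the first, let $\mu_t=\ebb M_1(f_t)<\infty$. By \eqref{back}, $\ebb\|G_t\|^2\le C(1+\mu_t)$. Summing \eqref{onestep} with $m=u=1$ and using \eqref{mono}, we obtain
\[
\mu_T\le M_{1+s_{T-1}}(0)+C\Lambda_1(T,1)\Big(1+\max_{t<T}\mu_t\Big).
\]
The first term tends to zero because $\inf\rcal=0$ and $s_T\to\infty$. Each fixed term of $\Lambda_1(T,1)$ tends to zero, so \eqref{Lambda} gives $\Lambda_1(T,1)\to0$. It follows that $\mu_T$ is bounded, and then that $\mu_T\to0$. By \eqref{back} and Jensen's inequality, $\ebb\hat A_T\le2\mu_T+C\mu_T^{(1+\alpha)/2}\to0$.
\end{proof}

\end{document}
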